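\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Identification over the Discrete-Time Poisson Channel\\
with a Limited Number of Molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under fixed peak and average power constraints, the randomized identification
(RI) capacity of the discrete-time Poisson channel (DTPC) equals its Shannon
capacity. The codes that achieve it spend a number of molecules proportional to
the blocklength $n$. We study what is possible when each codeword has total
intensity at most a fixed budget $E$ and the receivers may randomize. Without
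dark current and with a fixed peak power, the optimal message length is
$\Theta(n^k)$ bits whenever the sum of the two error probabilities lies strictly
between $\Pr\{\Poi(E)<k\}$ and $\Pr\{\Poi(E)\le k\}$, $k\ge1$. Deterministic
encoders reach only $\Theta(n)$ bits. Our upper and lower bounds hold uniformly
in the blocklength, the peak power and the dark current $\lambda_0$, provided
that the peak is large compared with the mean received intensity. They differ by
a factor $O(\log(2+n\lambda_0))$, and by a constant factor under an explicit
condition on the errors. For a fixed small dark current, the code size is at most
polynomial in $n$, and we find the order of its degree away from threshold
errors. For growing budgets, with bounded peak and growing peak-to-mean ratio, we
determine exactly when the identification and Shannon rates agree.
\end{abstract}

\section{Introduction}
In molecular communication (MC), a sender releases particles and a receiver
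counts those that arrive in each time slot. The standard model for such a link is
the discrete-time Poisson channel (DTPC) \cite{Jamali}. Often a receiver has to
react to one particular event and can ignore all others. This is the
identification (ID) problem of Ahlswede and Dueck \cite{AD}. Labidi, Deppe and
Boche \cite{LDB} studied randomized identification (RI) over the DTPC with fixed
power constraints $P_{\max}$ and $P_{\rm avg}$. Their result is that the largest
number $N^*$ of messages at blocklength $n$ satisfies
\begin{equation}\label{eq:LDB}
\log\log N^*=(1+o(1))\,n\,C(W,P_{\max},P_{\rm avg}),
\end{equation}
where $C$ is the Shannon capacity. They name finite blocklengths as a goal for
further work.

A fixed average power means about $nP_{\rm avg}$ molecules for every event. A
small device has a finite reservoir, while it may have many time slots. We
therefore ask how many messages can be identified with a total budget
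$E=nP_{\rm avg}$ that stays fixed or grows slowly. Without dark current,
$C\sim P_{\rm avg}\log(1/P_{\rm avg})$ at low power \cite{LSVW}. Substituting this
into \eqref{eq:LDB} suggests messages of $n^{E+o(1)}$ bits for a fixed budget,
whatever the error probabilities. We show that the true exponent is an integer,
namely a quantile of the Poisson distribution.

The closest general results are the non-asymptotic bounds of Hayashi
\cite{Hayashi} and Watanabe \cite{Watanabe}. Their converses for $\log\log N^*$
contain the double logarithm of the number of input words. After quantizing the
DTPC, this term can be of order $\log n$, which is the order of the answer here.
Burnashev \cite{Burnashev} showed that ID and transmission capacities can differ
for infinite input sets. Zhang and Tan \cite{ZT} treated ID with about $\sqrt n$
nonzero inputs under a covertness constraint. Deterministic identification (DI)
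over the DTPC with fixed power constraints is studied in \cite{Sal,CDBW}, where the
message length is of order $n\log n$. In optical fingerprinting, Arrazola and
L\"utkenhaus \cite{AL} compare strings of length proportional to the number of
modes using a constant mean photon number, and Marwah and Touchette \cite{MT}
prove a trade-off between photons and modes for simultaneous message passing. We
know of no earlier determination of the order of $\log N^*$, or of its exponent,
for RI over the DTPC with a fixed budget.

In this work, we prove three results. Theorem~\ref{thm:main} bounds $\log N^*$
itself from both sides for a fixed budget, uniformly over channels of high
contrast. Theorem~\ref{thm:fixed} concerns a fixed channel with positive dark
current. There a second exponent appears, and the two kinds of error can no
longer be exchanged for each other. Theorem~\ref{thm:growing} treats growing
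budgets and growing contrast, and gives the term by which \eqref{eq:LDB} has to
be corrected.

Several of our tools are known. The converses use the sampling argument behind
channel resolvability \cite{HV} and Maurey's empirical method \cite{Pisier}. As in
\cite{Steinberg,Watanabe}, we apply it to only a part of the output distribution.
The codes are random lists of words as in \cite{AD}, and the concatenation in
Section~\ref{sec:growing} follows \cite{ADf,VW}. A connection between erasures and
ID appears in \cite{ACZ}. What the Poisson setting requires in addition is a
sparse quantization of the input, a tail bound of the right order for the overlap
of lists, and a sunflower argument for the effect of dark counts.

\textit{Outline:} Section~\ref{sec:model} contains the model and the results.
Sections~\ref{sec:main}--\ref{sec:growing} contain the proofs, and
Section~\ref{sec:concl} lists what remains open.

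\textit{Notation:} Logarithms are natural; $[q]=\{1,\dots,q\}$; $|x|$ is the sum
of the entries of a nonnegative vector; $\|\cdot\|$ is the $\ell_1$ norm of a
signed measure; $\nu(\phi)$ is the integral of $\phi$ with respect to $\nu$. For a
fixed budget, a \emph{constant} is a positive number that depends only on
$E,\lambda_1,\lambda_2$. We write $f\lesssim g$ if $f$ is at most a constant times
$g$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

\section{System Models and Main Results}\label{sec:model}
For an input $x=(x_1,\dots,x_n)$, the output of the DTPC $W$ is $Y=T+D$. The
signal counts $T_t\sim\Poi(x_t)$ and the dark counts $D_t\sim\Poi(\lambda_0)$ are
all independent. We write $A=P_{\max}$ and $E=nP_{\rm avg}$, so that the admissible
inputs are
\[
\mathcal X=\{x\in[0,A]^n:\ |x|\le E\}.
\]
We assume $0<A\le E$, since a larger peak cannot be used. Let
\[
F(k)=\Pr\{\Poi(E)\le k\},\qquad \sigma=\lambda_0+\frac En,\qquad
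m=\frac A\sigma,\qquad \ell=\log(2+n\lambda_0).
\]
We call $m$ the \emph{contrast}. It is the ratio of the peak power to the mean
received intensity at full budget. Note that $nA=m(E+n\lambda_0)$.

\begin{definition}
Let $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. An
$(n,N,\lambda_1,\lambda_2)$ RI code consists of distributions $Q_1,\dots,Q_N$ on
$\mathcal X$ and tests $\phi_1,\dots,\phi_N$ with values in $[0,1]$ such that the
output distributions $\nu_i=Q_iW^n$ satisfy
\[
\nu_i(\phi_i)\ge1-\lambda_1,\qquad \nu_{i'}(\phi_i)\le\lambda_2\quad(i'\ne i).
\]
The largest $N$ is denoted by $N^*$, and by $N^*_{\rm DI}$ if every $Q_i$ has to be
a point mass.
\end{definition}
Here $\phi_i(y)$ is the probability that receiver $i$ accepts $y$. The decoding
sets of \cite{LDB} are the tests with values in $\{0,1\}$, so all our upper bounds
apply to them. For $h>0$, define
\[
\Phi_k(h)=m^k\min\Big\{\frac{h}{A^k},\ \frac{h+\log m}{A}\Big\}.
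\]

\begin{theorem}\label{thm:main}
Fix $E,\lambda_1,\lambda_2$ and suppose that, for an integer $k\ge1$,
\begin{equation}\label{eq:k}
F(k-1)<\lambda_1+\lambda_2<F(k).
\end{equation}
There is a constant $m_0$ such that, for all $n$, $A$ and $\lambda_0\ge0$ with
$m\ge m_0$,
\begin{equation}\label{eq:main}
\Phi_k(1)\lesssim\log N^*\lesssim\Phi_k(\ell).
\end{equation}
If $\lambda_1>e^{-E}$, the lower bound is attained with decoding sets. If
\begin{equation}\label{eq:extra}
\lambda_1>(1-\lambda_2)F(k-1),
\end{equation}
then $\log N^*\asymp\Phi_k(\ell)$.
\end{theorem}

The two sides of \eqref{eq:main} differ by a factor $O(\ell)$. In particular,
without dark current and for $nA$ above a constant,
\[
\log N^*\asymp n^k\min\{1,\ A^{k-1}\log(nA)\}.
\]
If $A\asymp n^{-a}$ and $\lambda_0\asymp n^{-b}$ with $0\le a<b\le1$, then
$\log N^*=n^{a+k(b-a)+o(1)}$. The next statement shows what local randomness
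contributes.

\begin{corollary}\label{cor:DI}
If $\lambda_1+\lambda_2>e^{-E}$ and $m$ exceeds a suitable constant, then
$1/\sigma\lesssim\log N^*_{\rm DI}\lesssim\ell/\sigma$.
\end{corollary}
Since $\Phi_1(h)=h/\sigma$, a deterministic encoder stays at the level $k=1$ for
every such budget. For example, let $E=10$, $\lambda_1=\lambda_2=0.01$,
$\lambda_0=0$ and $A=1$. Then $F(3)\approx0.0103$ and $F(4)\approx0.0293$. Ten
molecules on average thus identify $\Theta(n^4)$ bits with randomization and
$\Theta(n)$ bits without it.

We next fix $A$ and $\lambda_0>0$ and let only $n$ grow. The answer is expressed
through the following optimization. Let $\zeta$ be a random variable with finitely
many values in $[0,E]$. Given $\zeta$, let $\Pi_1\sim\Poi(\zeta)$ and
$\Pi_2\sim\Poi(E-\zeta)$ be independent. For $j\ge1$, put
\begin{equation}\label{eq:beta}
\mathcal F_j=\{\Pi_2=0\text{ or }\Pi_1+\Pi_2<j\},\qquad
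\beta_j=\inf\Ex\big[(1-\theta(\zeta,\Pi_1))\one_{\mathcal F_j}\big].
\end{equation}
The infimum runs over all $\zeta$ and all functions $\theta$ with values in $[0,1]$
such that $\Ex\theta(\zeta,\Pi_1)\le\lambda_2$ and $\theta(z,0)$ does not depend on
$z$. In the code, $\Pi_1$ will count \emph{public} molecules, which every receiver
can tell from dark counts. The variable $\Pi_2$ will count \emph{private} ones,
which only the intended receiver can find.

\begin{theorem}\label{thm:fixed}
Fix $E,\lambda_1,\lambda_2$ and $j\ge1$, and allow constants to depend also on
$j$. Let $A$ and $\lambda_0>0$ be independent of $n$, and let
$\bar m=A/\lambda_0$ exceed a suitable constant. Then
\begin{align*}
\liminf_{n\to\infty}\frac{\log N^*}{\log n}&\gtrsim\frac{\bar m^j}{A}
&&\text{if }\lambda_1>\beta_j,\\
\limsup_{n\to\infty}\frac{\log N^*}{\log n}&\lesssim\frac{\bar m^j}{A}
&&\text{if }\lambda_1<\beta_{j+1}.
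\end{align*}
If $\lambda_1<\beta_1=(1-\lambda_2)e^{-E}$, then $N^*$ is bounded in $n$. Moreover,
\begin{equation}\label{eq:betabounds}
F(j-1)-\lambda_2<\beta_j\le(1-\lambda_2)F(j-1),
\end{equation}
and the second inequality is strict for $j\ge2$.
\end{theorem}
Thus $N^*=n^{\Theta(\bar m^j/A)}$ for $\beta_j<\lambda_1<\beta_{j+1}$. By the first
inequality in \eqref{eq:betabounds}, for every $k$ there are errors that satisfy
\eqref{eq:k} and $\lambda_1<\beta_k$. Hence the last assertion of
Theorem~\ref{thm:main} is false if \eqref{eq:extra} is simply omitted.

The third theorem connects these results with \eqref{eq:LDB}.

\begin{theorem}\label{thm:growing}
Fix $\lambda_1,\lambda_2$. Along any sequence of parameters with $A\le1$,
$E\to\infty$ and $m\to\infty$, we have $nC(W,A,E/n)=(1+o(1))E\log m$ and
\[
\log\log N^*=(1+o(1))\,nC(W,A,E/n)+\log\frac{\log(nA)}{A}.
\]
Hence, along such a sequence, \eqref{eq:LDB} holds if and only if the last term is
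$o(E\log m)$.
\end{theorem}

Finally, consider a DTPC whose dark current in slot $t$ is a function of an
i.i.d.\ state $S_t$ and takes values in $[\lambda_0,b\lambda_0]$ for a fixed
$b\ge1$. The state is independent of the input, and the errors are averaged over
it.

\begin{corollary}
Theorem~\ref{thm:main} holds for this state-dependent DTPC, whether or not the
receivers know the state. The constants then depend also on $b$.
\end{corollary}
\begin{proof}
A receiver of $W$ can draw the states and add the missing dark counts itself. This
gives the upper bound. The construction in Section~\ref{sec:direct} uses only that
the dark counts are independent of each other and of the signal, together with an
upper bound on their means. We replace that bound by $b\lambda_0$ and divide the
frame length of the narrow code by $b$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
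\subsection{Converse}
For an output distribution $\nu$, let $\nu^{(k)}(y)=\Pr\{Y=y,\ |T|\le k\}$ be its
part with at most $k$ signal molecules. Given the input, $|T|$ is Poisson with mean
at most $E$, so $\nu-\nu^{(k)}$ has mass at most $1-F(k)$. For two messages of a
code, this gives
\[
1-\lambda_1-\lambda_2\le\nu_i(\phi_i)-\nu_{i'}(\phi_i)
\le1-F(k)+\|\nu_i^{(k)}-\nu_{i'}^{(k)}\|,
\]
that is,
\begin{equation}\label{eq:sep}
\|\nu_i^{(k)}-\nu_{i'}^{(k)}\|\ge F(k)-\lambda_1-\lambda_2 .
\end{equation}
It therefore suffices to cover the set of all $\nu^{(k)}$ by small balls.

Let $R=\Poi(\sigma)^{\otimes n}$ and $\chi(V)=\sum_yV(y)^2/R(y)$. For every
nonnegative vector $x$, admissible or not,
\begin{equation}\label{eq:chi}
\chi(W^n(\cdot|x))=\exp\sum_t\frac{(x_t-E/n)^2}{\sigma}
\le\exp\Big(E+\sum_t\frac{x_t^2}{\sigma}\Big).
\end{equation}
If $V_1,\dots,V_K$ are i.i.d.\ random measures with $\chi(V_r)\le G$, then the
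Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sample}
\Ex\Big\|\frac1K\sum_rV_r-\Ex V_1\Big\|
\le\Big(\sum_y\frac{\mathrm{Var}[V_1(y)]}{K\,R(y)}\Big)^{1/2}\le\sqrt{G/K}.
\end{equation}
We apply \eqref{eq:sample} first to codewords and then to patterns of molecules.

\begin{lemma}\label{lem:words}
Let $m\ge1$, $k\ge0$ and $0<\eta<1$. The measures $\nu^{(k)}$ can be covered by at
most $e^H$ balls of radius $\eta$, where
\[
H=5\eta^{-2}e^{2E+1}m^k\,(E+1)\Big(\frac1A+\frac{8E}\eta\Big)\log(e+enA).
\]
\end{lemma}
\begin{proof}
Let $\delta=A/\lceil8EA/\eta\rceil$. Round each $x_t$ independently to one of the
two neighboring multiples of $\delta$, preserving its mean. The result $\tilde x_t$
lies in $[0,A]$ and has variance at most $\delta x_t$. The second derivative of
$x\mapsto\Poi(x)$ is a second difference of $\Poi(x)$ and has norm at most $4$. By
Taylor's formula,
\[
\|\Ex\,\Poi(\tilde x_t)-\Poi(x_t)\|\le2\delta x_t .
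\]
By Chebyshev's inequality, $|\tilde x|>E+1$ has probability at most $\delta E$. In
that case we replace $\tilde x$ by $0$. Altogether the law of $T$ changes by at most
$4\delta E\le\eta/2$ in norm, and hence so do $\nu$ and $\nu^{(k)}$.

The new inputs lie in the set $\mathcal G$ of vectors in
$[0,A]^n\cap\delta\mathbb Z^n$ with sum at most $E+1$. With
$J=(E+1)/\delta\ge1/A$, we have
\[
\log|\mathcal G|\le J\log(e+en/J)\le(E+1)\Big(\frac1A+\frac{8E}\eta\Big)\log(e+enA).
\]
For $x\in\mathcal G$, let $V_x(y)=\Pr\{Y=y,|T|\le k\mid x\}$. Dividing $x$ by
$\sqrt m$ lowers the probability of a value of $T$ with $|T|\le k$ by a factor of
at most $m^{k/2}$. Thus $V_x\le m^{k/2}W^n(\cdot|x/\sqrt m)$, and
\[
\chi(V_x)\overset{(a)}\le m^k\exp\Big(E+\frac{A|x|}{m\sigma}\Big)
\overset{(b)}\le m^ke^{2E+1},
\]
where $(a)$ uses \eqref{eq:chi} and $x_t\le A$, and $(b)$ uses $A=m\sigma$. By
\eqref{eq:sample}, every mixture of the $V_x$ is within $\eta/2$ of an average of
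$K=\lceil4\eta^{-2}e^{2E+1}m^k\rceil$ of them. There are at most $|\mathcal G|^K$
such averages.
\end{proof}

\begin{lemma}\label{lem:tuples}
Let $\sigma\le1$, and let $k\ge1$ and $\eta<1$ be constants. For a vector $\tau$ of
nonnegative integers, let $U_\tau$ be the law of $\tau+D$. The convex hull of $0$
and the $U_\tau$ with $|\tau|\le k$ can be covered by $e^H$ balls of radius $\eta$,
where $H\lesssim\sigma^{-k}\ell$.
\end{lemma}
\begin{proof}
The input $\sqrt\sigma\,\tau$ produces $T=\tau$ with probability at least
$e^{-k}\sigma^{k/2}$. Hence
$U_\tau\le e^k\sigma^{-k/2}W^n(\cdot|\sqrt\sigma\,\tau)$, and \eqref{eq:chi} gives
$\chi(U_\tau)\lesssim\sigma^{-k}$. By \eqref{eq:sample}, the averages of
$K\asymp\sigma^{-k}$ generators form an $\eta$-net. There are at most $(3n)^k$
generators, and an average depends only on a multiset of them. So the logarithm of
the number of averages is at most $K\log(e+e(3n)^k/K)$. This is
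$\lesssim\sigma^{-k}\ell$, because $n\sigma=E+n\lambda_0$.
\end{proof}

Now choose $2\eta<F(k)-\lambda_1-\lambda_2$ and $m_0\ge\max\{1,E\}$, so that
$\sigma\le1$. By \eqref{eq:sep}, a ball of radius $\eta$ contains $\nu_i^{(k)}$ for
at most one message. Lemma~\ref{lem:words} gives
$\log N^*\lesssim m^k(\ell+\log m)/A$. Every $\nu^{(k)}$ lies in the convex hull of
Lemma~\ref{lem:tuples}, so also $\log N^*\lesssim m^k\ell/A^k$. This proves the
upper bound in \eqref{eq:main}.

\subsection{Direct Part}\label{sec:direct}
Let $\eta<\min\{1,E\}$ be a small constant, to be fixed when we define the tests.
All further constants are chosen after $\eta$, and $m_0$ is chosen last. Put
\begin{equation}\label{eq:L}
L=\big\lceil\max\{E/A,\ (E^2+1)/\eta,\ k\}\big\rceil\asymp1/A .
\end{equation}
We use $L$ frames of $q$ slots each and ignore the remaining slots. There are two
versions:
\begin{itemize}
\item The \emph{narrow} code has $q=\lfloor\eta/(\sigma L)\rfloor\asymp m$. It uses
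at most $\eta/\sigma\le n$ slots, and they contain a dark count with probability at
most $\eta$.
\item The \emph{wide} code has $q=\lfloor n/L\rfloor\asymp m(E+n\lambda_0)$.
\end{itemize}
Choose a constant $B\ge1$ with $Bq/m\ge e^4$ in both versions, and let
\[
\rho=\log(Bq/m),\qquad\Lambda=\min\{L^k\rho,\ L\log q\},\qquad
t=\frac{\Lambda}{8k(2k)^k}.
\]
Then $m^k\Lambda\gtrsim\Phi_k(1)$ for the narrow code and
$m^k\Lambda\gtrsim\Phi_k(\ell)$ for the wide code.

A \emph{word} $u\in[q]^L$ stands for the input with intensity $E/L$ in slot $u_l$ of
frame $l$, for every $l$. A message is a list $(u^1,\dots,u^K)$ of
$K=\lfloor\gamma m^k\rfloor$ words, where $\gamma$ is a small constant. The sender
picks a word of the list uniformly at random. A slot is \emph{occupied} if its count
is positive. A list \emph{recognizes} the output if one of its words has at least $k$
occupied slots. Two signal molecules share a slot with probability at most
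$E^2/L\le\eta$. Outside this event, the list of the sender recognizes the output
whenever $|T|\ge k$.

Suppose that a word $u$ is sent and agrees with $u^r$ in $a_r$ frames. If $u^r$ has
$k$ occupied slots, then for some $s$, there are $s$ common slots with a signal count
and $k-s$ other slots of $u^r$ with a dark count. The probability that the list
recognizes the output is therefore at most
\begin{equation}\label{eq:union}
\sum_{r=1}^K\sum_{s=0}^k\binom{a_r}s\Big(\frac EL\Big)^s(L\lambda_0)^{k-s}
\le c_1\sum_{r=1}^K\big(m^{-k}+g(a_r)\big),\qquad
g(a)=\sum_{s=1}^k\binom asL^{-s}m^{s-k}.
\end{equation}
Here $c_1\ge1$ is a constant, since $L\lambda_0\le LA/m\lesssim1/m$. Let
$\hat g(a)=g(a)\one\{a>BL/m\}$. From $\binom as\le a^s$ we get
\begin{equation}\label{eq:g}
g(a)\le kB^km^{-k}+\hat g(a),\qquad \hat g(a)\le k(a/L)^k .
\end{equation}
The following estimate produces both branches of $\Phi_k$.

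\begin{lemma}\label{lem:tail}
If $a\sim\mathrm{Bin}(L,1/q)$, then $\Ex[\hat g(a)e^{t\hat g(a)}]\le kB^km^{-k}$.
\end{lemma}
\begin{proof}
Let $f(b)=e^{t\hat g(b)}\one\{b>BL/m\}$. For $1\le s\le k$, we have
\begin{equation}\label{eq:bias}
\Ex\Big[\binom asf(a)\Big]=\binom Lsq^{-s}\,\Ex f(s+a'),\qquad
a'\sim\mathrm{Bin}(L-s,1/q).
\end{equation}
We claim that $\Ex f(s+a')\le Bq/m$. If $b\le2k$, then $t\hat g(b)\le\rho/8$ by
\eqref{eq:g} and $\Lambda\le L^k\rho$. These values contribute at most $e^{\rho/8}$.

Now let $\max\{2k,BL/m\}<b\le L$ and $z=qb/L$, so that $e^4\le Bq/m\le z\le q$. Then
\[
t\hat g(b)\le\frac\Lambda8\Big(\frac bL\Big)^k\le\frac b8\log z .
\]
For $k=1$, the second inequality holds because $\Lambda\le L\rho\le L\log z$. For
$k\ge2$, it holds because $\Lambda\le L\log q$ and $(z/q)\log q\le\log z$, as
$(\log x)/x$ decreases for $x\ge e$. On the other hand, $b-s\ge b/2$ gives
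\[
\Pr\{s+a'=b\}\le\Big(\frac{eL}{q(b-s)}\Big)^{b-s}\le(2e/z)^{b/2}\le z^{-b/4}.
\]
These values of $b$ contribute at most $\sum_{b\ge3}e^{-b/2}\le1$. Since
$e^{\rho/8}+1\le e^\rho$, the claim follows. Summing \eqref{eq:bias} with the
weights in $g$, and using $m/q\le B$, we obtain
\[
\Ex[\hat g(a)e^{t\hat g(a)}]\le m^{-k}\sum_{s=1}^k(m/q)^s\,\frac{Bq}m\le kB^km^{-k}.
\qedhere
\]
\end{proof}

\emph{Choice of the lists.} Let $\xi=\eta/(3c_1)$ and choose $\gamma$ so that
$\gamma'=kB^k\gamma$ equals $\eta\xi/(2e)$. Call $u$ \emph{confusable} with a list if
$X=\sum_r\hat g(a_r)\ge\xi$. If $u$ is not confusable, then \eqref{eq:union} is at
most $c_1(\gamma+\gamma'+\xi)\le\eta$.

For a fixed $u$ and a uniformly random list, the $a_r$ are independent and binomial.
Lemma~\ref{lem:tail} and the inequality $e^x\le1+xe^x$ give
$\Ex[Xe^{tX}]\le\gamma'e^{t\gamma'}$. Therefore
\[
\Pr\{X\ge\xi\}\le\frac{\gamma'}\xi e^{-t(\xi-\gamma')}\le\frac\eta{2e}e^{-t\xi/2}.
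\]
Call a list \emph{good} if at most a fraction $p=(\eta/e)e^{-t\xi/2}$ of all words
are confusable with it. By Markov's inequality, at least half of the $q^{LK}$ lists
are good.

Draw an arc from one good list to another if at least $\eta K$ words of the second
are confusable with the first. By the Chernoff bound, every out-degree is at most
$\pi q^{LK}$, where
\[
\pi=(ep/\eta)^{\eta K}=e^{-\eta\xi Kt/2}\ge q^{-LK}.
\]
A directed graph with $v$ vertices and out-degrees at most $d$ has an independent set
of size at least $v/(2d+1)$. We take such a set as the set of messages. Then
\[
\log N\ge\log\frac1{6\pi}\gtrsim m^k\Lambda ,
\]
and a list other than that of the sender recognizes the output with probability at
most $2\eta$.

\emph{Choice of the tests.} A receiver always accepts if its list recognizes the
output. In the wide code, it otherwise accepts with probability $\lambda_2-2\eta$. The
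two errors are at most $(1-\lambda_2+2\eta)(F(k-1)+\eta)$ and $\lambda_2$. Under
\eqref{eq:extra}, this is sufficient for small $\eta$.

In the narrow code, every receiver can see that too few molecules have arrived. If the
used slots contain fewer than $k$ counts, it accepts with probability
$\theta=\lambda_2/(\lambda_1+\lambda_2)$. In all remaining cases it rejects. The two
errors are at most
\[
(1-\theta)F(k-1)+2\eta\qquad\text{and}\qquad\theta F(k-1)+2\eta .
\]
By \eqref{eq:k}, they are at most $\lambda_1$ and $\lambda_2$ for small $\eta$.

If $\lambda_1>e^{-E}$, we modify the narrow code. The receiver rejects when there is no
count, and uses $\theta=\lambda_2/(\lambda_1+\lambda_2-e^{-E})$ when there are between
$1$ and $k-1$ counts. It takes its random number from the sum modulo $L$ of the frame
numbers of the counted molecules. In the absence of dark counts, this sum is uniform
given $|T|\ge1$ and the value of $|T|$. Since $1/L\le\eta$, the errors exceed
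\[
e^{-E}+(1-\theta)(F(k-1)-e^{-E})<\lambda_1\qquad\text{and}\qquad
\theta(F(k-1)-e^{-E})<\lambda_2
\]
by at most $4\eta$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:DI}}
For an input $x$, let $\omega_x$ be a random vector that equals the $t$-th unit vector
with probability $x_t/E$ and is zero otherwise. Let $\mu_x$ be the law of
$\omega_x+D$. The vector $T$ is a sum of $\Poi(E)$ many independent copies of
$\omega_x$. Exchanging these copies one at a time gives
\[
\|W^n(\cdot|x)-W^n(\cdot|x')\|\le E\,\|\mu_x-\mu_{x'}\|.
\]
The measures $\mu_x$ of a DI code are thus at distance at least
$(1-\lambda_1-\lambda_2)/E$ from each other. Lemma~\ref{lem:tuples} with $k=1$ gives
the upper bound.

For the lower bound, take the narrow code with $k=1$ and send the average of the inputs
in the list. For $k=1$, \eqref{eq:union} bounds the mean total count in the slots of a
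list. Under a confusable word, this mean is at most $E+\eta$. Hence a wrong list
recognizes the output with probability at most $\eta(1+E)$. The correct list does so
whenever $|T|\ge1$. The tests of the narrow code therefore work for small $\eta$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}
We use two simple facts. First, scaling $\theta$ down in \eqref{eq:beta} increases the
objective by no more than it decreases $\Ex\theta$. Second, by greedy selection,
\begin{equation}\label{eq:GV}
[a]^M\text{ contains at least }(a^\eta/2)^M\text{ strings that pairwise agree in at
most }\eta M\text{ places,}
\end{equation}
because each selected string excludes at most $2^Ma^{(1-\eta)M}$ strings.

\subsection{Direct Part}
Let $\lambda_1>\beta_j$. Fix $(\zeta,\theta)$ with objective below $\lambda_1$ and
$\Ex\theta<\lambda_2$, and let $d$ be the number of values of $\zeta$. Let $\eta$ be
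small, let $L$ be as in \eqref{eq:L} with $k=j$, and let
$K=\lfloor\gamma\bar m^j\rfloor$.

For each value of $\zeta$, reserve a public zone of $L$ frames with
$q=\lfloor\eta/(dL\lambda_0)\rfloor\asymp\bar m$ slots each. The public zones contain a
dark count with probability at most $\eta$. For each $r\in[K]$, reserve a private zone
of $L$ frames with $q'=\lfloor n/(2KL)\rfloor$ slots each. All zones fit when $n$ is
large. Fix public words $u^1,\dots,u^K\in[q]^L$, the same for all messages. A message is
a list $(v^1,\dots,v^K)\in[q']^{KL}$ of private words. We choose the messages by
\eqref{eq:GV}, so that
\[
\liminf_{n\to\infty}\frac{\log N}{\log n}\ge\eta KL\gtrsim\frac{\bar m^j}A .
\]

The sender draws $\zeta$ and a uniform $r$. It puts intensity $\zeta/L$ on the slots of
$u^r$ in public zone $\zeta$, and $(E-\zeta)/L$ on the slots of $v^r$ in private zone
$r$. A receiver \emph{recognizes} the output if, for some pair $(z',r')$, at least $j$
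of the $2L$ slots that its own message assigns to this pair are occupied, including a
private one. It then accepts. Otherwise it accepts with probability $\theta(z,a)$, where
$a$ is the total count in the public zones and $z$ is the first zone with a count. For
$a=0$, no value of $z$ is needed.

The error of the first kind exceeds the objective by at most $2\eta$, which accounts for
public dark counts and for signal molecules sharing a slot. Now consider a receiver for
another message. Recognition with $r'=r$ requires a count in one of its private slots in
zone $r$. On average over $r$, this has probability at most $\eta E+L\lambda_0$.

For $r'\ne r$, the private slots contain only dark counts. So the probability of
recognition with some $r'\ne r$ does not depend on the two messages. Averaged over
independent uniform public words, it is at most
\[
dK(2L)^j\Big(\lambda_0+\frac E{Lq}\Big)^j\lesssim\gamma ,
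\]
with a constant independent of $\gamma$. We fix public words that meet this bound and
choose $\gamma$ so that it is at most $\eta$. The error of the second kind is then at
most $\Ex\theta+(2+E)\eta+L\lambda_0$. Since $L\lambda_0\lesssim1/\bar m$, both errors
are admissible for small $\eta$ and large $\bar m$.

\subsection{Converse}
Let $j\ge0$ and $\lambda_1+8\eta<\beta_{j+1}$. We show that a ball of radius $\eta$
contains $\nu_i^{(j)}$ for at most $N_0$ messages of a code, where $N_0$ does not depend
on $n$. For $j\ge1$, the upper bound then follows from Lemma~\ref{lem:words}, since
$m\to\bar m$. For $j=0$, all $\nu^{(0)}$ are multiples of the law of $D$. They are covered
by $\lceil1/\eta\rceil$ balls, so $N^*$ is bounded.

\emph{Reduction to finitely many patterns.} Consider the messages in one ball, and round
their inputs as in Lemma~\ref{lem:words}. By \eqref{eq:chi}, both $\chi(V_x)$ and
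$\chi(W^n(\cdot|x))$ are at most $e^{E+\bar m(E+1)}$ on $\mathcal G$. By
\eqref{eq:sample}, we can thus replace each encoder by the uniform distribution on a list
of $K_1$ elements of $\mathcal G$, with $K_1$ independent of $n$, so that $\nu_i$ and
$\nu_i^{(j)}$ both change by at most $\eta$ in total. From now on we use these encoders.
Their errors are at most $\lambda_1+\eta$ and $\lambda_2+\eta$, and their measures
$\nu_i^{(j)}$ are within $4\eta$ of each other.

Each message now uses at most $K_1(E+1)/\delta$ slots. The sunflower lemma \cite{ER} states
that every sufficiently large family of sets of bounded size, with repetitions allowed,
contains any prescribed number of sets whose pairwise intersections all equal one set. This
set is the \emph{core}, and the disjoint remainders are the \emph{petals}. After we order
the slots of the core and of each petal, an encoder is described by one of finitely many
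matrices, whose number does not depend on $n$.

Hence, for every $M$, there is an $N_0$ with the following property. Among more than $N_0$
messages, there are $M+1$, labeled $0,\dots,M$, whose encoders are copies of each other on
a common core and on disjoint petals. We derive a contradiction for large $M$.

\emph{Dark counts hide the petals.} Let $\zeta$ be the total intensity of the sent word on
the core. Let $\Pi_1$ and $\Pi_2$ be the numbers of signal molecules on the core and on the
petal. Let $Y'$ be the output with the signal molecules on the petal removed. The joint law
of $(\zeta,\Pi_1,\Pi_2,Y')$ is the same for all $M+1$ messages.

Condition on the signal counts, viewed as a pattern on the core and on an ordered petal.
Since $\lambda_0>0$, the output of message $i$ has a density $f_i$ with respect to the law
of $Y'$, and $f_i$ depends only on petal $i$. Under the law of $Y'$, the variables
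$f_1,\dots,f_M$ are i.i.d.\ with mean one, so their average tends to one in $L_1$. By
dominated convergence, the same holds on average over the pattern.

As there are finitely many matrices, one $M$ independent of $n$ makes this average $L_1$
error at most $\eta$ for all of them. Then $\frac1M\sum_{i\ge1}\nu_i$ is within $\eta$ of
the law of $Y'$, and $\frac1M\sum_{i\ge1}\nu_i^{(j)}$ is within $\eta$ of its part on
$\{\Pi_1+\Pi_2\le j\}$. The first statement gives $\Ex\phi_0(Y')\le\lambda_2+2\eta$.
Moreover,
\begin{align*}
\lambda_1+\eta
&\overset{(a)}\ge\nu_0^{(j)}(1-\phi_0)+\Ex\big[(1-\phi_0(Y'))\one\{\Pi_1>j,\ \Pi_2=0\}\big]\\
&\overset{(b)}\ge\Ex\big[(1-\phi_0(Y'))\one_{\mathcal F_{j+1}}\big]-5\eta ,
\end{align*}
where $(a)$ holds because $Y=Y'$ when $\Pi_2=0$, and $(b)$ holds because $\nu_0^{(j)}$ is
within $4\eta$ of $\frac1M\sum_{i\ge1}\nu_i^{(j)}$.

Given the sent word, $\Pi_2$ is independent of $(\Pi_1,Y')$ and is Poisson with mean at most
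$E-\zeta$. Raising this mean to $E-\zeta$ can only lower the last expectation. After this
change, we may replace $\phi_0(Y')$ by $\theta(\zeta,\Pi_1)=\Ex[\phi_0(Y')\mid\zeta,\Pi_1]$.
Here $\theta(z,0)=\Ex\phi_0(D)$ does not depend on $z$. Scaling $\theta$ down to mean at most
$\lambda_2$ costs at most $2\eta$. Thus $\beta_{j+1}\le\lambda_1+8\eta$, a contradiction.

\subsection{The Thresholds}
The choice $\zeta=0$, $\theta=\lambda_2$ gives the upper bound in \eqref{eq:betabounds}. It
is tight for $j=1$, since $\Pr\{\Pi_2=0\mid\zeta,\Pi_1\}\ge e^{-E}$. For $j\ge2$, take a small
constant value $\zeta=z$ and $\theta=\lambda_2e^z\one\{\Pi_1=0\}$. The objective equals
\[
F(j-1)+O(z^j)-\lambda_2\Pr\{\Poi(E-z)<j\}.
\]
The last probability exceeds $F(j-1)$ by a term of order $z$, so the upper bound is strict.

For the lower bound, write the objective as
\[
F(j-1)-\Ex\theta+\Pr\{\Pi_1\ge j,\ \Pi_2=0\}+\Ex[\theta\one_{\mathcal F_j^c}].
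\]
Let $\kappa=e^{-E}(E/2)^j/j!$. Given a value $\zeta\ge E/2$, the third term is at least
$\kappa$. Given a value $\zeta<E/2$ and any $\Pi_1$, the event $\mathcal F_j^c$ has probability
at least $\kappa$. The last two terms thus add up to at least $\kappa\Ex\theta$, and
$\beta_j\ge F(j-1)-(1-\kappa)\lambda_2$. This completes the proof of
Theorem~\ref{thm:fixed}. \hfill$\square$

\section{Proof of Theorem \ref{thm:growing}}\label{sec:growing}
Fix $0<\epsilon<1/2$. For $k=\lceil(1+\epsilon)E\rceil$, we have $F(k)\to1$. By
\eqref{eq:sep} and Lemma~\ref{lem:words} with $\eta=(1-\lambda_1-\lambda_2)/3$,
\[
\log\log N^*\le k\log m+O(E)+\log\frac{\log(nA)}A .
\]
For $0\le x\le A$, the Kullback--Leibler divergence of $\Poi(x+\lambda_0)$ from
$\Poi(\sigma)$ satisfies
\[
(x+\lambda_0)\log\frac{x+\lambda_0}\sigma-x+\frac En\le x\log(1+m)+\frac En ,
\]
since $\lambda_0\log(1+x/\sigma)\le x$. Hence $nC\le E\log(1+m)+E$.

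For the lower bounds, we use two groups of $n'=\lfloor n/2\rfloor$ slots. Let
$\eta=\min\{\lambda_1,\lambda_2\}/3$ and fix $E_0>3$ with $2e^{-E_0}\le\eta$.

The first group carries a transmission code with budget $E-E_0$. We take
$L=\lceil E/(\epsilon A)\rceil$ frames of $q=\lfloor n'/L\rfloor$ slots and independent
uniform words with intensity $(E-E_0)/L\le\epsilon A$ per frame. Since $nA\ge mE$, we have
$q\to\infty$ and eventually $Lq\ge n/3$. The number of slots with a signal count is binomial
with mean at least $(1-\epsilon/2)(E-E_0)$. So the sent word has at least
$k'=\lfloor(1-\epsilon)E\rfloor$ occupied slots with probability tending to one. Any other
word has this property with probability at most
\[
\binom L{k'}\Big(\lambda_0+\frac E{Lq}\Big)^{k'}\le\Big(\frac{3eL\sigma}{k'}\Big)^{k'}
\le\Big(\frac{c_\epsilon}m\Big)^{k'},
\]
where $c_\epsilon$ depends only on $\epsilon$. Thus there is a code with
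$M=\lfloor m^{(1-2\epsilon)E}\rfloor$ words and vanishing average error. By Fano's
inequality, $nC\ge(1-o(1))\log M$. This proves the formula for $nC$.

The second group carries an RI code with budget $E_0$ and both errors equal to $2e^{-E_0}$.
These values satisfy \eqref{eq:k} and \eqref{eq:extra} with $k=1$. The contrast
$m'=A/(\lambda_0+E_0/n')$ is eventually at least $m$. By Theorem~\ref{thm:main}, and since
$n'A=m'(E_0+n'\lambda_0)$, the code can be chosen with $N_1$ messages, where
\[
\log N_1\gtrsim\frac{m'\log(2+n'\lambda_0)}A\gtrsim\frac{\log(nA)}A .
\]
The constants here depend only on $E_0$.

As messages, we take strings in $[N_1]^M$ chosen by \eqref{eq:GV}. The sender picks a uniform
position $r$, transmits $r$ in the first group, and encodes the $r$-th symbol of its string in
the second group. A receiver decodes $r$ and tests the $r$-th symbol of its own string. Both
errors are at most $2\eta+o(1)$, and $\log N\ge M(\eta\log N_1-\log2)$. Therefore
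\[
\log\log N^*\ge(1-2\epsilon)E\log m+\log\frac{\log(nA)}A-O(1).
\]
As $\epsilon$ is arbitrary, this completes the proof of Theorem~\ref{thm:growing}.
\hfill$\square$

\section{Conclusions}\label{sec:concl}
We have studied RI over the DTPC at high contrast when molecules are the scarce resource. With
a fixed budget and no dark current, the message length is polynomial in the blocklength. Its
degree is the Poisson quantile at $\lambda_1+\lambda_2$, so it depends on the errors, and it
drops to one without local randomness. A fixed dark current reduces the message length to
$O(\log n)$, with a coefficient governed by the division of the molecules into public and
private ones. For growing budgets, the Shannon capacity returns, together with an additive term
that depends on the blocklength and the peak power.

We have not determined the leading constants, or the behavior exactly at the thresholds
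$\lambda_1+\lambda_2=F(k)$ and $\lambda_1=\beta_j$. When \eqref{eq:extra} fails and
$n\lambda_0\to\infty$, a factor of up to $O(\log(2+n\lambda_0))$ also remains open outside the
regime of Theorem~\ref{thm:fixed}.

\begin{thebibliography}{99}
\bibitem{Jamali} V.~Jamali, A.~Ahmadzadeh, W.~Wicke, A.~Noel, and R.~Schober, ``Channel
modeling for diffusive molecular communication---a tutorial review,'' \emph{Proc. IEEE},
vol.~107, no.~7, pp.~1256--1301, 2019.
\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~35, no.~1, pp.~15--29, 1989.
\bibitem{LDB} W.~Labidi, C.~Deppe, and H.~Boche, ``Identification capacity of the discrete-time
Poisson channel,'' arXiv:2310.16507, 2023.
\bibitem{LSVW} A.~Lapidoth, J.~H. Shapiro, V.~Venkatesan, and L.~Wang, ``The discrete-time
Poisson channel at low input powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6,
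pp.~3260--3272, 2011.
\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the wiretap channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1562--1575, 2006.
\bibitem{Watanabe} S.~Watanabe, ``Minimax converse for identification via channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, pp.~25--34, 2022.
\bibitem{Burnashev} M.~V. Burnashev, ``On identification capacity of infinite alphabets or
continuous-time channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~7, pp.~2407--2414, 2000.
\bibitem{ZT} Q.~Zhang and V.~Y.~F. Tan, ``Covert identification over binary-input discrete
memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, pp.~5387--5403, 2021.
\bibitem{Sal} M.~J. Salariseddigh, U.~Pereg, H.~Boche, C.~Deppe, V.~Jamali, and R.~Schober,
``Deterministic identification for molecular communications over the Poisson channel,''
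arXiv:2203.02784, 2022.
\bibitem{CDBW} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification
for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.
\bibitem{AL} J.~M. Arrazola and N.~L\"utkenhaus, ``Quantum fingerprinting with coherent states
and a constant mean number of photons,'' \emph{Phys. Rev. A}, vol.~89, 062305, 2014.
\bibitem{MT} A.~Marwah and D.~Touchette, ``Optical quantum communication complexity in the
simultaneous-message-passing model,'' \emph{Phys. Rev. A}, vol.~102, 062608, 2020.
\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,''
\emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.
\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,''
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Steinberg} Y.~Steinberg, ``New converses in the theory of identification via
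channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~984--998, 1998.
\bibitem{ADf} R.~Ahlswede and G.~Dueck, ``Identification in the presence of feedback---a
discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1,
pp.~30--36, 1989.
\bibitem{VW} S.~Verd\'u and V.~K. Wei, ``Explicit construction of optimal constant-weight codes
for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~1,
pp.~30--36, 1993.
\bibitem{ACZ} R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Erasure, list, and detection zero-error
capacities for low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory},
vol.~42, no.~1, pp.~55--62, 1996.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado, ``Intersection theorems for systems of sets,''
\emph{J. London Math. Soc.}, vol.~35, pp.~85--90, 1960.
\end{thebibliography}
\end{document}
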